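# Generic Linear Convergence of Every Residual Topology in Wide or Weakly Regularized Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Two layouts of residual connections can give a deep linear network exponentially different rates under gradient flow. This paper asks whether any layout is slow on an open set of initializations. Consider depth $K$, inputs of rank $r$, $m$ outputs, a fixed full-rank readout, and the square loss. When the hidden width exceeds $r+(K-1)m$, we prove that the answer is no. For every fixed topology and every target, gradient flow converges linearly to a global minimum from an open and dense set of initializations. The proof uses the recent non-oscillation theorem for gradient trajectories.

A second result is independent of that theorem and needs no extra width. It covers the square model and topologies learned through a softmax. For almost every target and almost every positive definite quadratic regularizer, the loss at second-order stationary points tends to zero with the regularization weight. A sufficiently weak, loss-proportional weight decay then yields linear convergence from almost every initialization in a given bounded set.

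## 1 Introduction

Residual connections are the usual means of training deep networks [1], and their layout has become a design variable. Zhang, Li, He and Giannakis [2] studied this layout, the *residual topology*, in linear neural networks (LNNs). Write $i{:}j$ for a shortcut from the output of layer $i$ to that of layer $j$. For three layers and whitened data, they showed that $0{:}2$ gives linear convergence from all sufficiently small initializations. In contrast, $0{:}1$ admits a trajectory with loss $\Omega(1/t^2)$. They extended this comparison to every depth, and it motivated ANCRe, which learns the shortcut coefficients.

Their analysis treats two of the $2^{K(K+1)/2}$ layouts, and does not treat learned coefficients. Its slow trajectory also starts from exactly balanced weights. It therefore leaves a basic question unanswered: *can a topology force slow convergence in a way that survives a perturbation of the initialization?*

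Global analyses of LNNs usually rest on conserved differences between adjacent layers. Long shortcuts destroy these laws, and trajectories can then escape to infinity with positive loss. Our substitute is that training cannot, generically, contract a direction along which the loss has no curvature. Such directions exist at every layer, whatever the topology, and they pass nondegeneracy from each layer to the next. The contributions are as follows.

- **Unmodified gradient flow.** If the width exceeds $r+(K-1)m$, every fixed topology converges linearly on every target from an open dense set of initializations (Theorem 3.2). Whitening, small initialization and bounded weights are not assumed.
- **Learned topologies at any admissible width.** For almost every target, a generic and sufficiently weak weight decay gives linear convergence from almost every initialization in a bounded set. This includes ANCRe on square LNNs (Theorem 4.1).

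The first result concerns an open dense set, which we do not prove to have full measure. The second modifies the dynamics and excludes a null set of targets. Neither gives explicit constants.

## 2 Related work

**Convergence of linear networks.** Without shortcuts, conservation laws give convergence to a critical point [3] and rates that depend on the initial imbalance [4]. Global rates are also known for cascaded residual connections under a special initialization [5], and for wide networks under prescribed initializations [6, 7]. Zhang and Peyré [8] obtain global rates for two layers, and for deep cascades under an a priori bound on the residual blocks. These results concern particular layouts. The closest result for varying layouts is [2].

**Saddle points and generic perturbations.** Gradient methods almost surely avoid strict saddles [9], but deep LNNs also have non-strict ones. Laurent and von Brecht [10] excluded spurious local minima by moving layers in directions that preserve the network function. That idea is the starting point of both our proofs. Generic regularizers have been used to make critical points nondegenerate [11, 12] and to analyze low-rank semidefinite programs [13]. Nondegeneracy alone does not prevent a regularizer from creating bad minima, as ordinary weight decay does [14].

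**Tame gradient flows.** The non-oscillation conjecture of Moussu and Kurdyka was recently proved for analytic potentials [15] and for definable potentials [16]. Theorem 3.2 relies on the latter preprint, through the special case stated as Fact A.4.

**Notation.** Parameter vectors carry the Euclidean norm, and $\|\cdot\|$ is the operator norm on matrices. The $i$-th largest singular value is $\sigma_i$. The letters $C$ and $\kappa$ denote positive constants that may change between lines. *Linear convergence* means that the parameters converge and $L(t)\le Ce^{-\kappa t}$.

## 3 Residual topology and generic convergence

### 3.1 Linear neural networks with arbitrary residual connections

Fix inputs $X_0\in\mathbb R^{w\times r}$ of rank $r$, a readout $U\in\mathbb R^{m\times w}$ of rank $m$, and a target $A\in\mathbb R^{m\times r}$. The parameter $\theta=(W_1,\dots,W_K,c)\in\mathbb R^n$ consists of layers $W_j\in\mathbb R^{w\times w}$ and topology parameters $c\in\mathbb R^\ell$. Define

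$$
X_j=W_jX_{j-1}+\sum_{i<j}p_{ij}(c)X_i,\qquad F=UX_K,\qquad E=F-A,\qquad L=\tfrac12\|E\|_{\rm F}^2. \tag{1}
$$

A *fixed* topology has $\ell=0$ and arbitrary real constants $p_{ij}$. ANCRe takes $p_{\cdot j}=\operatorname{softmax}(c_{\cdot j}/\tau)$. The square model of [2] has $w=m=r$ and $U=I$.

Any dataset $(X,Y)$ with $X\ne0$ reduces to (1). Factor $X=X_0Q^\top$ with $Q^\top Q=I$, and set $A=YQ$. Then $L$ is the excess training loss.

Let $\Gamma_{kj}$ be the $w\times w$ matrix that propagates a perturbation of $X_j$ to $X_k$, so $\Gamma_{kk}=I$. Put $B_j=U\Gamma_{Kj}$, which depends only on $W_{j+1},\dots,W_K$ and $c$. Changing $W_j$ alone by $\Delta$ changes $F$ by exactly $B_j\Delta X_{j-1}$. Hence

$$
\nabla_{W_j}L=B_j^\top EX_{j-1}^\top. \tag{2}
$$

Gradient flow (GF) is $\dot\theta=-\nabla L(\theta)$.

**Case Study 3.1.** The slow coordinate in [2] has loss $\frac12(xuv)^2$ with $u=v$. The differences of $x^2,u^2,v^2$ are conserved. If the three squares start distinct, two stay bounded away from zero and convergence is linear.

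This explanation does not extend to general layouts. With $K=3$, width one, and shortcuts $0{:}2$ and $1{:}3$, we have $F=w_1w_2w_3+w_1+w_3$. Take $A=1$. On the invariant plane $w_1=w_3=x$, $w_2=y$, and while $F<1$, GF is a time change of
$$
x'=1+xy,\qquad y'=x^2.
$$
The field points strictly outward on both sides of the strip $\{y\ge2,\ -2<xy<-\frac12\}$, so some trajectory remains inside. Along it, $y\to\infty$ and $L\to\frac12$.

Both failures persist at larger width, by padding the matrices with zeros. A general theorem must therefore allow exceptional initializations, and must control trajectories at infinity.

### 3.2 Convergence analysis for every topology

**Theorem 3.2 (Generic linear convergence).** *Let the $p_{ij}$ be constants or polynomials in $c$, and suppose*

$$
w>r+(K-1)m+\ell. \tag{3}
$$

*For every target $A$, there is an open and dense set of initializations from which GF converges linearly to a global minimizer. At the limit, $X_{K-1}$ has rank $r$.*

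For a fixed topology and scalar regression, (3) asks for $K$ hidden coordinates beyond the rank of the inputs. Rank-deficient targets, which produce the lower bound of [2], are included. Under (3), the initializations that converge sublinearly, stall at a saddle, or escape to infinity thus form a nowhere dense set.

The proof, in Appendix A.1, compares two shapes. The image of a ball under GF contains discs in the directions of weakest curvature, and these discs shrink very slowly if at all. The set where $X_k$ is nearly singular but $X_{k-1}$ is not is thin in a direction of zero curvature. It is too thin to contain such a disc.

## 4 Learned residual connections at minimal width

We now drop (3), so that only $w\ge\max\{m,r\}$ is needed. Assume that each $p_{ij}$ is real analytic, globally Lipschitz, and definable in the real exponential field. Constants, unnormalized learned coefficients, and both softmax normalizations of ANCRe qualify, at every temperature.

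For a symmetric $M\succ0$ and $z\in\mathbb R^n$, let
$$
q(\theta)=\tfrac12(\theta-z)^\top M(\theta-z).
$$
A *second-order stationary point* (SOSP) has zero gradient and positive semidefinite Hessian.

**Theorem 4.1 (Generic weight decay).** *For every such topology and Lebesgue-almost every $(M,z,A)$, the following hold.*

*(a) The supremum of $L$ over all SOSPs of $L+\lambda q$ tends to $0$ as $\lambda\downarrow0$.*

*(b) For each bounded set $\mathcal B$ there is $\epsilon_0>0$ such that, for each $0<\epsilon<\epsilon_0$, the flow*

$$
\dot\theta=-\nabla L(\theta)-\epsilon L(\theta)\,M(\theta-z) \tag{4}
$$

*converges linearly to a zero of $L$ from almost every initialization in $\mathcal B$.*

The supremum in (a) ranges over the entire parameter space. The extra term in (4) vanishes at global minimizers, so it does not bias the fitted function.

One may draw $(M,z)$ from an arbitrarily small neighborhood of $(I,0)$, which corresponds to ordinary weight decay. Genericity cannot be dropped, however. Without shortcuts, with $K\ge3$ and $z=0$, the origin is a strict local minimum of $L+\lambda q$ for every $\lambda>0$. The proof is in Appendix A.2.

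## 5 Conclusion and outlook

In LNNs satisfying (3), no fixed topology has an open set of initializations on which linear convergence fails. For generic targets, weak generic weight decay gives almost-everywhere linear convergence at every admissible width, including for ANCRe.

These results do not say that all topologies are equally fast. The constants $C$ and $\kappa$ may depend strongly on the layout and on the initialization, and estimating them is a natural next step. We have also not proved that unmodified GF succeeds with probability one, or that (3) can be removed from Theorem 3.2.

## Appendix A Missing proofs

**Additional notation.** Write $H=\nabla^2L$ and $J=DF$.

We use standard facts about semialgebraic sets and the o-minimal real exponential field [19]. These are definable choice, smooth cell decomposition, existence of one-sided limits, and the fact that a definable set is null unless it contains a ball. We also use Łojasiewicz's theorem: a trajectory of an analytic gradient flow converges if it has an accumulation point in the domain.

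### A.1 Proof of Theorem 3.2

Here $L$ is a polynomial. Let $\phi_t$ denote GF, and let $s_k=\sigma_r(X_k)$. The identity $\dot L=-\|\dot\theta\|^2$ and Cauchy–Schwarz give

$$
\|\phi_{t'}(\theta)-\phi_t(\theta)\|\le\sqrt{(t'-t)\,L(\phi_t(\theta))},\qquad t'\ge t. \tag{5}
$$

In particular, the flow exists for all $t\ge0$. Since $B_K=U$, equation (2) gives

$$
\|\nabla L\|^2\ge2\sigma_m(U)^2s_{K-1}^2L. \tag{6}
$$

An inequality holds *eventually on a ball* if it holds along all trajectories starting in that ball, for all $t$ beyond a common time.

**Proof.** Let $\mathcal G$ be the set of initializations that converge to a point with $L=0$ and $s_{K-1}>0$. By (6), this convergence is linear.

Near such a limit, $\|\nabla L\|^2\ge\kappa L$. The remaining length of a trajectory in that neighborhood is therefore at most $2\sqrt{L/\kappa}$. All sufficiently close trajectories stay in the neighborhood and converge, so $\mathcal G$ is open.

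To prove density, fix an arbitrary ball. We shrink it finitely many times, always calling it $\mathcal B$. The tools are Lemmas A.1–A.3 below.

*Step 1: negative curvature is at most of order $1/t$.* Apply Lemma A.2 with the interval $(-2,-1)$. If $V\ne\{0\}$, then $\phi_t(\mathcal B)$ has diameter at least $\kappa t$ for large $t$, contradicting (5). Hence $V=\{0\}$, and

$$
H\succeq-\frac2tI\qquad\text{eventually on }\mathcal B. \tag{7}
$$

*Step 2: the activations remain nondegenerate.* Put $\gamma_k=4^{k-K}$. We show by induction on $k\le K-1$ that, after shrinking,

$$
s_k\ge t^{-\gamma_k}\qquad\text{eventually on }\mathcal B. \tag{8}
$$

This holds for $k=0$ because $s_0$ is a positive constant. Assume it for $k-1$, and write $\gamma=\gamma_k$.

By Lemma A.1, each trajectory eventually satisfies $s_k\ge t^{-\gamma}$ or eventually satisfies $s_k\le t^{-\gamma}$. For each integer starting time, either condition defines a closed set of initializations. By Baire's theorem, one of them holds eventually on a smaller ball. It remains to exclude

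$$
s_k\le t^{-\gamma},\qquad s_{k-1}\ge t^{-\gamma/4}\qquad\text{eventually on }\mathcal B. \tag{9}
$$

Set $b=\sqrt{\gamma/24}$ and $\eta=b/100$. Apply Lemma A.2 with this $\eta$ and the interval $(\gamma/8,\gamma/4)$, and fix a large $t$.

Suppose a unit vector $\hat g$ satisfies $\hat g^\top H\hat g=0$ at a point of $\phi_t(\mathcal B)$. By (7) and the spectral gap,
$$
0\ge-2\|\Pi\hat g\|^2+\beta\big(1-\|\Pi\hat g\|^2\big).
$$
Thus $\|\Pi\hat g\|\ge b$, and

$$
\|\Pi_*\hat g\|\ge b-2\eta. \tag{10}
$$

Apply Lemma A.3 with $\delta=t^{-\gamma}$ and $\delta'=t^{-\gamma/4}$. By (9), its $N$ pieces cover $\phi_t(\mathcal B)$, and $N$ does not depend on $t$. The lemma supplies vectors $\hat g$ as above, so (10) shows that $V\ne\{0\}$.

Consequently, $\phi_t(\mathcal B)$ contains a $10\eta$-Lipschitz graph over a ball $D\subset V$ of radius $\kappa t^{-\gamma/4}$. One piece contains the part of this graph lying over a subset of $D$ of relative measure at least $1/N$. Let $e$ be the unit vector of that piece. By (10), $\|\Pi_*e\|\ge b-3\eta$.

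Apply Fubini's theorem to lines in $D$ parallel to $\Pi_*e$. It gives two points of the graph in this piece whose difference $\Delta$ satisfies
$$
\Pi_*\Delta\parallel\Pi_*e,\qquad h:=\|\Pi_*\Delta\|\ge\kappa t^{-\gamma/4},\qquad\|(I-\Pi_*)\Delta\|\le10\eta h,
$$
with $\kappa$ independent of $t$. Lemma A.3 now yields
$$
(b-13\eta)h\le|\langle e,\Delta\rangle|\le2\eta h+4t^{-3\gamma/4}.
$$
Since $b>15\eta$, this is impossible for large $t$. This proves (8).

*Step 3: linear convergence.* Equations (6) and (8) give $\dot L\le-\kappa t^{-1/2}L$ for large $t$, so $L\le Ce^{-\kappa\sqrt t}$. Summing (5) over unit time intervals shows that $\theta(t)$ converges, with
$$
\|\theta(t)-\theta_\infty\|\le Ce^{-\kappa\sqrt t}.
$$
The function $s_{K-1}$ is locally Lipschitz. If it vanished at $\theta_\infty$, it would obey the same bound, contradicting $s_{K-1}\ge t^{-1/4}$. Therefore $\mathcal B\subset\mathcal G$, and $\mathcal G$ is dense. ∎

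A *Hardy field* is a field of germs of real functions at $t=\infty$ that is closed under differentiation. Its elements are eventually of constant sign and eventually monotone.

**Lemma A.1 (Regular asymptotics).** *For every GF trajectory, bounded or not, the germ $t$ and the coordinates of $\theta(t)$ lie in a real closed Hardy field containing $\mathbb R$. This field contains the $s_k$, the eigenvalues of $H$, and the entries of an orthonormal eigenbasis of $H$.*

**Proof.** It suffices to show that every polynomial in $\theta(t)$ eventually has constant sign, possibly zero. Then $\mathbb R(\theta(t))$ is a Hardy field, because $\dot\theta$ is polynomial in $\theta$. Adjoining $t$ and taking the real closure preserves this property [18]. Symmetric matrices over a real closed field are orthogonally diagonalizable.

For a convergent trajectory, the sign property is Fact A.4. Otherwise, Łojasiewicz's theorem gives $\|\theta(t)\|\to\infty$. Let $L_\infty=\lim L$, so that $L>L_\infty$ along the trajectory.

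We first recall a gradient inequality at infinity [21]:

$$
\|\theta\|\,\|\nabla L\|\ge\kappa_0(L-L_\infty) \tag{11}
$$

for some $\kappa_0>0$, whenever $\|\theta\|$ is large and $L-L_\infty>0$ is small. If (11) failed, there would be a semialgebraic curve $\theta(s)$, $s\downarrow0$, along which
$$
\|\theta\|\to\infty,\qquad L-L_\infty\to0^+,\qquad \|\theta\|\|\nabla L\|=o(L-L_\infty).
$$
Puiseux expansions give $\|\theta'\|\le C\|\theta\|/s$ and $|L'|\ge\kappa(L-L_\infty)/s$. Together these contradict the chain rule.

Along the trajectory, (11) implies
$$
\kappa_0\frac d{dt}\log\|\theta\|\le-\frac d{dt}\log(L-L_\infty).
$$
Hence $(L-L_\infty)^{N_0}\|\theta\|^2\to0$ for some positive integer $N_0$.

Invert the coordinates by $y=\theta/\|\theta\|^2$, and put $G(y)=(L(y/\|y\|^2)-L_\infty)^{N_0}$. Take a semialgebraic $C^2$ cutoff $\chi$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Define
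$$
f(y)=G(y)^{N_1}\,\chi\big(G(y)/\|y\|^2\big),\qquad f(0)=0.
$$
On the support of $f$ we have $|G|\le2\|y\|^2$, and the derivatives of $G$ have poles of finite order at $0$. So $f$ is semialgebraic and $C^2$ when $N_1$ is large. Any other finite smoothness can be obtained in the same way.

For large $t$, the cutoff equals $1$ near $y(t)$. Inversion is conformal, so $y(t)$ is a reparametrized gradient trajectory of $f$. It converges to the equilibrium $0$, necessarily in infinite time. Fact A.4 applies, and the sign conditions transfer back to $\theta$. ∎

**Lemma A.2 (Discs in the image of a ball).** *Fix a ball of initializations, an open interval of real numbers, and $0<\eta\le1/20$. There are a smaller ball $\mathcal B$, numbers $\alpha<\beta$ in the interval, an orthogonal projector $\Pi_*$ with range $V$, and $\kappa>0$ such that the following hold for all large $t$.*

*(i) At each point of $\phi_t(\mathcal B)$, the matrix $tH$ has no eigenvalue in $(\alpha,\beta)$. Its spectral projector $\Pi$ for $(-\infty,\alpha]$ satisfies $\|\Pi-\Pi_*\|\le2\eta$.*

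*(ii) If $V\ne\{0\}$, then $\phi_t(\mathcal B)$ contains the graph of a $10\eta$-Lipschitz map from a ball of radius $\kappa t^{-\alpha}$ in $V$ to $V^\perp$.*

**Proof.** Along each trajectory, the eigenvalues of $tH$ have limits in $[-\infty,\infty]$ by Lemma A.1. Choose rational $\alpha<\beta$ in the given interval such that $[\alpha,\beta]$ contains none of these limits.

The entries of $\Pi$ are bounded elements of a Hardy field, so $\varrho=\|\dot\Pi\|$ is integrable at infinity. Thus there are integers $d\ge0$ and $T\ge1$ with two properties:

- For all $t\ge T$, exactly $d$ eigenvalues of $tH$ are at most $\alpha$, and the others are at least $\beta$.
- $\int_T^\infty\varrho\,dt\le\eta$.

For fixed $(\alpha,\beta,d,T)$, these conditions define a closed set of initializations, by continuity and Fatou's lemma. Baire's theorem gives a ball on which they hold with common values. Shrink it so that $\|\Pi-\Pi_*\|\le\eta$ at time $T$, where $\Pi_*$ is the time-$T$ projector of its center. The integral bound then gives (i).

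For (ii), let $\xi$ solve the variational equation $\dot\xi=-H\xi$ along a trajectory from $\mathcal B$, with $0\ne\xi(T)\in V$. Put $x=\|\Pi\xi\|$ and $y=\|(I-\Pi)\xi\|$. Both diagonal blocks of $\dot\Pi$ with respect to $\Pi$ vanish, so
$$
\dot x\ge-\frac\alpha tx-\varrho y,\qquad\dot y\le-\frac\beta ty+\varrho x,
$$
with Dini derivatives where necessary. It follows that
$$
\frac d{dt}\arctan(y/x)\le\varrho.
$$
The angle between $\xi$ and the range of $\Pi$ starts below $2\eta$, and so stays below $3\eta$. The first inequality then gives $x(t)\ge\kappa t^{-\alpha}\|\xi(T)\|$. By (i), the angle between $\xi(t)$ and $V$ is at most $6\eta$.

Choose a closed disc $\Sigma$, parallel to $V$ and of dimension $d$, inside the open set $\phi_T(\mathcal B)$. The map $\Pi_*\circ\phi_{t-T}|_\Sigma$ is a local diffeomorphism whose inverse derivative has norm at most $Ct^\alpha$. Lifting radial segments from the image of the center gives an inverse branch on a ball of radius $\kappa t^{-\alpha}$. Composing this branch with $\phi_{t-T}$ gives a graph of slope at most $\tan6\eta\le10\eta$. ∎

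**Lemma A.3 (Degenerate activations occupy thin sets).** *Assume (3), and fix $1\le k\le K-1$ and $0<\eta\le1$. There is $N$ such that, for all $\delta,\delta'>0$, the set*
$$
\mathcal S=\{\theta:\ s_k\le\delta,\ s_{k-1}\ge\delta'\}
$$
*is a union of at most $N$ semialgebraic pieces. Each piece has a unit vector $e$ with the following properties.*

*(i) At every point of the piece, some unit vector $\hat g$ satisfies $\hat g^\top H\hat g=0$ and $\|\hat g-e\|\le\eta$.*

*(ii) Any two points of the piece satisfy $|\langle e,\theta-\theta'\rangle|\le\eta\|\theta-\theta'\|+4\delta/\delta'$.*

**Proof.** Choose semialgebraically a unit vector $v(\theta)$ with $\|X_kv\|=s_k$. Then choose semialgebraically a unit vector $a(\theta)\in\mathbb R^w$ such that

$$
a^\top X_k=0,\qquad B_j\Gamma_{kj}^\top a=0\quad(1\le j\le k),\qquad a^\top(\partial_cX_k)v=0. \tag{12}
$$

These are at most $r+km+\ell<w$ homogeneous linear equations, so such a vector exists.

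Let $g$ be the gradient of $a^\top X_kv$ with $a$ and $v$ held fixed. Its only nonzero blocks are
$$
g_j=\Gamma_{kj}^\top a\,(X_{j-1}v)^\top,\qquad j\le k.
$$
The block $j=k$ gives $\|g\|\ge s_{k-1}\ge\delta'$ on $\mathcal S$.

The function $F$ is constant on the line $\theta+\mathbb Rg$. To see this, update the layers in the order $1,\dots,k$. When layer $j$ is updated, $B_j$ still has its original value, and $B_jg_j=0$ by (12). Therefore $\hat g=g/\|g\|$ satisfies $\hat g^\top H\hat g=0$.

Put $\zeta=X_kv/\delta'$ and $\nu=\delta'a/\|g\|$. On $\mathcal S$ we have $\|\zeta\|\le\delta/\delta'$ and $\|\nu\|\le1$. Decompose the parameter space into cells on which $v$ is $C^1$. Along an arc in a cell, the identity $a^\top X_k=0$ removes the term containing $\dot v$. We obtain

$$
\langle\hat g,\dot\theta\rangle=\langle\nu,\dot\zeta\rangle. \tag{13}
$$

Let $\Lambda\ge1$ be the constant of Fact A.5 in dimension $n+w$. Using a finite net, split the intersection of $\mathcal S$ with each cell so that $(\hat g,\nu)$ stays within $\eta/\Lambda$ of a fixed pair $(e,\nu_0)$, where $\|e\|=1$ and $\|\nu_0\|\le1$. This gives (i).

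Apply Fact A.5 to the graphs of $\zeta$ over these sets, with $(\delta,\delta')$ as parameters. The number of resulting pieces is bounded independently of the parameters. Integrating (13) along the arc that joins two points of one piece gives
$$
|\langle e,\Delta\theta\rangle-\langle\nu_0,\Delta\zeta\rangle|\le\eta\big(\|\Delta\theta\|+\|\Delta\zeta\|\big).
$$
Since $\|\Delta\zeta\|\le2\delta/\delta'$, (ii) follows. ∎

### A.2 Proof of Theorem 4.1

Write $\omega=(M,z,A)$ and $R=\sqrt{1+\|\theta\|^2}$. Since the $p_{ij}$ are Lipschitz, induction on $k$ gives

$$
\|X_k\|\le CR^k,\qquad\|D_\theta X_k\|\le CR^{k-1}. \tag{14}
$$

**Proof of (a).** Suppose that (a) fails on a non-null set. For some $L_0>0$, the set of $\omega$ admitting SOSPs with $L\ge L_0$ for arbitrarily small $\lambda$ is then definable and non-null.

Definable choice and cell decomposition give a ball $\Omega$ and a definable $C^1$ branch $\theta(\lambda,\omega)$ of such SOSPs, for $\omega\in\Omega$ and all small $\lambda$. We shrink $\Omega$ finitely many times. All limits are taken as $\lambda\downarrow0$, and constants may depend on $\omega$.

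*Step 1: size of the branch.* By stationarity, the nonnegative value $L+\lambda q$ has derivative $q$ along the branch. So it stays bounded, and $\int_0q\,d\lambda<\infty$. The definable function $\lambda q$ has a limit, which must therefore be zero. Hence

$$
\lambda R^2\to0,\qquad E\text{ converges to a nonzero matrix}. \tag{15}
$$

*Step 2: response to the parameters.* Differentiating $\nabla L+\lambda M(\theta-z)=0$ in $z$ shows that $M+H/\lambda$ is invertible. It is positive semidefinite by assumption, so
$$
S=(M+H/\lambda)^{-1}\succ0.
$$
A general variation of $\omega$ produces

$$
\delta\theta=S\big(M\,\delta z-\delta M(\theta-z)+\lambda^{-1}J^\top\delta A\big). \tag{16}
$$

As $\delta z$ and the symmetric matrix $\delta M$ range over their unit balls, the first two terms in the parentheses cover a ball of radius $\kappa R$. Thus every smooth function $h(\theta)$ that does not depend explicitly on $(M,z)$ satisfies

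$$
R\,\|S\nabla h\|\le C\,\|D_{M,z}(h\circ\theta)\|. \tag{17}
$$

Equation (16) also gives $D_AF=JSJ^\top/\lambda$. Since $F$ converges, Lemma A.6 shows, after shrinking $\Omega$, that

$$
\|JSJ^\top\|\le C\lambda. \tag{18}
$$

*Step 3: the error remains visible at each layer.* The matrices $Y_k=X_kE^\top/R^k$ are bounded by (14) and (15), so they converge. We claim that, after shrinking $\Omega$, their limits are nonzero for all $k\le K-1$.

For $k=0$, this follows from (15) and the injectivity of $X_0$. Assume it for $k-1$. By definability, it suffices to exclude that $Y_k\to0$ throughout a ball.

Suppose that it does. Lemma A.6 gives a point $\omega$ at which $D_\omega Y_k\to0$; fix this point. For unit vectors $a$ and $u$, let $h=a^\top Y_ku$, regarded as a function of $\theta$. By (17),
$$
\|S\nabla h\|=o(1/R),
$$
uniformly in $a$ and $u$.

Write $\nabla h=g+J^\top Z$, where $g$ is the gradient with $E$ held fixed and $Z=ua^\top X_k/R^k$. By (14), $\|g\|\le C/R$ and $\|Z\|\le C$. Cauchy–Schwarz for $S$ and (18) give
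$$
g^\top Sg=g^\top S\nabla h-g^\top SJ^\top Z\le o(R^{-2})+C\sqrt\lambda\sqrt{g^\top Sg}.
$$
Since $\lambda=o(R^{-2})$, it follows that

$$
g^\top Sg=o(R^{-2}). \tag{19}
$$

Now choose unit vectors $y,u$ with $y^\top Y_{k-1}u=\|Y_{k-1}\|\ge\kappa$. Stationarity and (2) imply
$$
\|X_{k-1}E^\top B_k\|\le C\lambda R.
$$
The row $y^\top X_{k-1}E^\top$ has norm at least $\kappa R^{k-1}$, so $\sigma_m(B_k)\le C\lambda R^{2-k}$. Because $w\ge m$, we may choose the unit vector $a$ so that
$$
\|B_ka\|\le C\lambda R^{2-k}.
$$

Let $\xi$ be the unit direction that changes only $W_k$, by $ay^\top$. As $F$ is affine in $W_k$,
$$
\xi^\top H\xi=\|B_kay^\top X_{k-1}\|_{\rm F}^2\le C\lambda^2R^2.
$$
By (15), $\xi^\top S^{-1}\xi\le C$. Together with (19), this gives $|\langle g,\xi\rangle|=o(1/R)$. Direct differentiation, however, gives
$$
\langle g,\xi\rangle=\frac{y^\top Y_{k-1}u}{R}-k\,h\,\frac{\langle\theta,\xi\rangle}{R^2}\ge\frac{\kappa-o(1)}R.
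$$
This contradiction proves the claim.

*Step 4: the last layer.* Since $U$ has full row rank, the claim gives
$$
\|\nabla_{W_K}L\|\ge\kappa\|X_{K-1}E^\top\|\ge\kappa.
$$
Stationarity gives $\|\nabla L\|\le C\lambda R\to0$, a contradiction. ∎

**Proof of (b).** Fix $\omega$ for which (a) and Lemma A.7 hold, and let $\epsilon\le1$. Zeros of $L$ are equilibria of (4). On $\{L>0\}$, the flow is
$$
\dot\theta=-L\nabla\Phi,\qquad\Phi=\log L+\epsilon q.
$$
Since $\Phi$ decreases, every trajectory from $\mathcal B$ with positive initial loss satisfies

$$
L\le C_0,\qquad\epsilon R^2\le C\big(1+\log^+(1/L)\big), \tag{20}
$$

with constants independent of $\epsilon$. Consequently,
$$
\|\epsilon L\nabla q\|\le\frac{CL\big(1+\log^+(1/L)\big)}R.
$$
By Lemma A.7, there is $L_1>0$, independent of $\epsilon$, such that along these trajectories
$$
L\le L_1\quad\Longrightarrow\quad R\|\nabla L\|\ge\kappa\sqrt L\quad\text{and}\quad\|\epsilon L\nabla q\|\le\tfrac12\|\nabla L\|.
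$$

Suppose first that a trajectory reaches $\{L\le L_1\}$. From then on, $\dot L\le-\frac12\|\nabla L\|^2$ and $\|\dot\theta\|\le\frac32\|\nabla L\|$. Therefore
$$
\frac d{dt}\log R\le\frac{3\|\nabla L\|}{2R}\le\frac{C\|\nabla L\|^2}{\sqrt L}\le-C\frac d{dt}\sqrt L.
$$
So $R$ is bounded. It follows that $\dot L\le-\kappa L$, and the trajectory converges linearly.

Otherwise, $L>L_1$ at all times. The trajectory is bounded by (20), so Łojasiewicz's theorem shows that it converges to a critical point of $\Phi$ with $L\ge L_1$. This point is stationary for $L+\lambda q$ with $\lambda=\epsilon L\le\epsilon C_0$. Moreover,
$$
L\,\nabla^2\Phi=H+\lambda M-\frac{\nabla L\,\nabla L^\top}{L}.
$$
If $\nabla^2\Phi\succeq0$, the point is an SOSP of $L+\lambda q$. Part (a) excludes this when $\epsilon$ is below a threshold $\epsilon_0$.

The linearization $-L\nabla^2\Phi$ of (4) therefore has a positive eigenvalue at the limit. By the center-stable manifold theorem and a countable cover of the equilibria, the initializations converging to such points form a null set [9]. ∎

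### A.3 Additional auxiliary results

The first two statements are imported, and are used only for Theorem 3.2.

**Fact A.4 (Non-oscillation; semialgebraic case of [16]).** *Let $f:\mathbb R^n\to\mathbb R$ be semialgebraic and $C^2$. Let $y(s)$ solve $y'=-\nabla f(y)$ and converge as $s\to\infty$. For each semialgebraic set, $y(s)$ is eventually inside the set or eventually outside it.*

**Fact A.5 (Quasi-convex decomposition [17]).** *For each $d$ there is $\Lambda$ with the following property. Every semialgebraic family of subsets of $\mathbb R^d$ splits into finitely many semialgebraic families. In each member of these families, any two points are joined by a piecewise $C^1$ arc within that member, of length at most $\Lambda$ times their distance.*

The next lemma is a standard o-minimal fact, proved here for completeness.

**Lemma A.6 (Generic differentiation of limits).** *Let $h(s,\omega)$ be definable, with a finite limit $h_0(\omega)$ as $s\downarrow0$ for every $\omega$ in a ball. On a smaller ball, $h_0$ is $C^1$ and $D_\omega h\to Dh_0$.*

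**Proof.** Work with one component of $h$. By cell decomposition, we may shrink the ball and the range of $s$ so that three properties hold:

- $h$ is $C^2$;
- each $\partial_{\omega_i}h$ is monotone in $s$, in a direction independent of $\omega$;
- the limit of each $\partial_{\omega_i}h$ is finite and continuous, or is identically $+\infty$ or $-\infty$.

Integrate $\partial_{\omega_i}h$ along a coordinate segment and use monotone convergence. An infinite limit is impossible, since $h$ converges at both endpoints. A finite limit has the same integrals as the increments of $h_0$, so it equals $\partial_{\omega_i}h_0$. ∎

The last lemma is a definable version of the Sard theorem at infinity of [20].

**Lemma A.7 (Generic targets are regular at infinity).** *For almost every $A$, there is $\kappa>0$ such that $R\|\nabla L\|\ge\kappa\sqrt L$ wherever $L$ is sufficiently small.*

**Proof.** Let $\sigma(\theta)=\min_{\|Z\|_{\rm F}=1}\|J^\top Z\|$. Since $\nabla L=J^\top E$, it suffices to show that the definable set of $A$ admitting a sequence with $F\to A$ and $R\sigma\to0$ is null.

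Otherwise this set contains a ball. Choose on it a definable branch $\theta(s,A)$ with $F\to A$ and $R\sigma\to0$ as $s\downarrow0$. After shrinking the ball, either $\theta$ converges for every $A$, or $R$ increases strictly to infinity for every $A$. In the second case, reparametrize so that $R=1/s$.

Apply Lemma A.6 to $\theta$ in the first case and to $s\theta$ in the second. Either way, $\|D_A\theta\|\le CR$ on a smaller ball. Applying it also to $F$ gives $J\,D_A\theta\to I$. But the least singular value of $J\,D_A\theta$ is at most $CR\sigma\to0$, a contradiction. ∎
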